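\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Sem}{\mathrm{Sem}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Linear Codes with Biased Keys for the Binary Adversarial Wiretap Channel of Type II}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary adversarial wiretap channel of type II, an adversary reads a fraction $r$ and flips a fraction $p$ of the transmitted bits. Linear codes are known to miss the semantic-secrecy capacity, even for $p=0$, when the encoder's private key is uniform. We ask what they can do when the key is biased. Let $A(\delta)$ be the best asymptotic rate of binary linear codes of relative distance $\delta$. For $p=0$ and independent $\Bern(q)$ key bits, we show that the best rate of linear codes is exactly $\min\{1-r,\,1-H_2(q)(1-A(r))\}$. A small enough constant $q$ therefore achieves capacity. For $r\le 1-H_2(p)$ and an unrestricted key distribution, we show that the best rate is exactly $\min\{A(2p),U(p,r)\}$, where $U(p,r)$ is the known upper bound for general codes. For $p<1/4$, independent biased key bits and a code seed of $O(n)$ bits achieve the same expression with the Gilbert--Varshamov rate in place of $A(2p)$. The main tool is a soft-covering lemma for linear maps that holds for all read sets at once. Our decoders are not efficient.
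\end{abstract}

\section{Introduction}

Suppose that Alice sends $n$ bits to Bob, and that an adversary inspects $rn$ of them and then flips at most $pn$ of them. The adversary knows the code, picks both sets of positions, and has unlimited computing power. Alice may randomize her encoding with a key that nobody else knows, not even Bob. She has two aims:
\begin{enumerate}
\item (\textit{Reliability}) Bob should recover the message with high probability.
\item (\textit{Secrecy}) The inspected bits should say almost nothing about the message, whatever its distribution.
\end{enumerate}
This is the binary adversarial wiretap channel of type II, or $(p,r)$-AWTC II \cite{OW,WS}. Write $p*\alpha=p(1-\alpha)+\alpha(1-p)$. For $r\le 1-H_2(p)$, Wang \cite{Wang}, building on \cite{OU}, bounded the semantic-secrecy (SS) capacity by
\begin{equation}\label{eq:bounds}
1-H_2(p)-r\;\le\; C(p,r)\;\le\; U(p,r)\triangleq\max_{\alpha\in[0,1/2]}\big\{1-H_2(p*\alpha)-r(1-H_2(\alpha))\big\}.
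\end{equation}
The upper bound holds for every stochastic encoder. Both sides equal $1-r$ when $p=0$, and they differ when $p,r>0$.

Ruzomberka, Nikbakht, Brinton, Love and Poor \cite{RNBLP} reached the lower bound with pseudolinear codes drawn from a seed of $O(n^2)$ bits. They also proved that, for $p=0$, a linear encoder $x=mG_M+wG_W$ cannot exceed the rate $\max\{1-2r,0\}$. In particular, linear codes have no positive rate against an adversary who reads half of the bits. They concluded that non-linear codes are necessary.

In their model the key $w$ is uniform. This looks harmless, since one expects a uniform key to be the best key. In this paper we ask what happens when Alice keeps a linear encoder and generates her key by tossing a \emph{biased} coin.

We find that the bias helps. Take $p=0$ and $r=1/2$. With a fair coin, the best rate of linear codes is $0$. With a coin that shows heads with probability $1/4$, it is $1-H_2(1/4)\approx0.19$. With probability $0.11$, it is the full capacity $1/2$. We determine this dependence on the bias for $p=0$ and every $r$, in terms of the rate--distance function of linear codes.

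We then allow bit flips, with $r\le 1-H_2(p)$, and find the exact cost of linearity when the key distribution is free. The only cost is that the codewords $mG_M$ must be about $2pn$ apart. Subject to that constraint, linear codes reach the \emph{upper} bound in \eqref{eq:bounds}.

\section{Preliminaries, Results \& Related Work}

\subsection{Notation}

Vectors are rows over $\F_2$, $|x|$ is the Hamming weight, and $x_S$ is the restriction of $x$ to $S$. Logarithms are binary, $H_2$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy. We put $t=\lfloor rn\rfloor$, and $S$ always denotes a $t$-subset of $[n]$.

A quantity is \emph{negligible} if it is at most $2^{-cn}$ for some constant $c>0$ and all large $n$. An event holds \emph{w.h.p.} if its complement has negligible probability. A random vector $X$ with law $P$ is \emph{$h$-spread} if $P(X)\le2^{-hn}$ w.h.p. By Hoeffding's inequality, a string of $\kappa n+O(1)$ independent $\Bern(q)$ bits is $h$-spread for every $h<\kappa H_2(q)$.

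\subsection{Setup}

\textit{Code:} A \emph{linear code} of rate $R$ consists of two binary matrices $G_M,G_W$ with $n$ columns, a key distribution, and an arbitrary decoder. To send $m\in\F_2^{\lceil Rn\rceil}$, Alice draws a key $W$ independently of $m$ and transmits
\[
X=mG_M+WG_W .
\]
There is no restriction on the length of $W$. The linear codes of \cite{RNBLP} have $W$ uniform.

\textit{The AWTC II:} The adversary chooses $S$, observes $X_S$, and chooses $e$ with $|e|\le pn$. Both choices may be randomized. Bob receives $X+e$.

\textit{Secrecy and Reliability:} The semantic leakage is $\Sem=\max_{P_M,S}I(M;X_S)$. A rate is \emph{achievable} if there are codes of that rate, for all large $n$, whose leakage is negligible and whose error probability tends to zero. The error probability is maximized over messages and adversaries.

\textit{Capacities:} Let $C_{\mathrm{lin}}(p,r)$ be the supremum of the rates achievable by linear codes. Let $C_q(p,r)$ be the same supremum when the key bits must be independent $\Bern(q)$ variables.

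\textit{Rate and Distance:} Let $k(n,d)$ be the largest dimension of a binary linear code of length $n$ with no nonzero word of weight below $d$. Define
\[
A(\delta)=\liminf_{n\to\infty}k(n,\delta n)/n .
\]
The Gilbert--Varshamov (GV) and Plotkin bounds give $1-H_2(\delta)\le A(\delta)\le1-2\delta$ for $\delta\le1/2$, and $A(\delta)=0$ for $\delta\ge1/2$ \cite{MS}. Shortening gives $A((1+\eta)\delta)\ge A(\delta)-\eta$. Together with monotonicity, and the GV bound at $\delta=0$, this shows that $A$ is continuous. Evaluating $A$ on $(0,1/2)$ is the classical rate--distance problem, which we do not address.

\subsection{Results}

Our first result gives the effect of the bias when Bob's channel is noiseless.

\begin{theorem}\label{thm:bias}
For every $r\in(0,1)$ and $q\in(0,1/2]$,
\[
C_q(0,r)=\min\big\{1-r,\;1-H_2(q)\,(1-A(r))\big\}.
\]
In particular, linear codes with independent $\Bern(q)$ key bits achieve the SS capacity $1-r$ if and only if $H_2(q)\le r/(1-A(r))$.
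\end{theorem}

At $q=1/2$ the formula equals $A(r)$, and the Plotkin bound recovers \cite[Theorem 1]{RNBLP}. Every $q<1/2$ does strictly better. For $r\ge1/2$ the formula is explicit: it equals $1-\max\{r,H_2(q)\}$.

Our second result allows bit flips.

\begin{theorem}\label{thm:main}
Let $p\in[0,1/2)$ and $r\in(0,1)$ with $r\le1-H_2(p)$.
\begin{enumerate}
\item[(a)] $C_{\mathrm{lin}}(p,r)=\min\{A(2p),\,U(p,r)\}$.
\item[(b)] If $p<1/4$ and $0<R<\min\{1-H_2(2p),\,U(p,r)\}$, then $R$ is achieved by linear codes whose key consists of $O(n)$ independent $\Bern(q)$ bits, for a constant $q=q(p,r,R)$. The matrices can be sampled from a seed of $O(n)$ bits, and w.h.p.\ the sampled code has negligible leakage and negligible error probability.
\end{enumerate}
\end{theorem}

Since $H_2(p*\alpha)\ge\max\{H_2(p),H_2(\alpha)\}$, we have $U(p,r)\le(1-r)(1-H_2(p))$. This gives a range in which $A$ plays no role.

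\begin{corollary}\label{cor:cap}
If $0<p<1/4$ and
\[
\frac{H_2(2p)-H_2(p)}{1-H_2(p)}\le r\le1-H_2(p),
\]
then $C(p,r)=U(p,r)$, and every smaller rate is achieved by linear codes with independent biased key bits.
\end{corollary}

For $p=0.05$, for instance, the corollary covers $0.26\le r\le0.71$. Throughout its range, linear codes have a higher rate and a shorter seed than those obtained with pseudolinear codes in \cite{RNBLP}.

\begin{remark}
Rates above $A(r)$ do require a non-linear \emph{decoder}. Suppose that Bob outputs $yB$ for a matrix $B$. Reliability forces $B$ to have independent columns. If a nonzero combination of them had weight at most $t$, the adversary could compute a parity of the message with small error. Hence $R\le A(r)$, for any encoder.
\end{remark}

We prove the converse parts of both theorems in Section~\ref{sec:conv}. The direct parts, in Sections~\ref{sec:one} and~\ref{sec:two}, rest on the soft-covering lemma of Section~\ref{sec:soft}.

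The role of the bias can be seen from a single parity check. To mask the parity $Xu^T$ with a uniform key, one needs $G_Wu^T\neq0$. Masking all light parities thus forces $G_W$ to have large rank, and each unit of rank costs Bob one bit. With a biased key, each unit of rank need only cost $H_2(q)$ bits. The parity is still masked, up to a negligible error, provided that $G_Wu^T$ has weight linear in $n$.

\subsection{Related Work}

\textit{Linear Codes and the AWTC II:} The closest work is \cite{RNBLP}, whose information-set attack we reuse in Section~\ref{sec:conv}. For uniform keys, the link between secrecy and dual distance is classical \cite{OW,Wei}, so the case $q=1/2$ of Theorem~\ref{thm:bias} is not new. That linear codes are limited by their distance against oblivious errors is also known \cite{Langberg}. Aggarwal et al.\ \cite{ALCP} used codes of distance $2pn$ to obtain weak secrecy at rate $1-H_2(2p)-r$. In Theorem~\ref{thm:main}, the distance and secrecy penalties do not add. Reliability of non-linear random codes against an adversary with a partial view is studied in \cite{DJL,Wang,RNBP}. For $p=0$, explicit non-linear codes achieve the rate $1-r$ with semantic security measured in total variation \cite{Lin}.

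\textit{Non-Uniform Randomness:} Chou et al.\ \cite{Chou} show that codes for memoryless wiretap channels can tolerate non-uniform randomization. In our setting, non-uniformity increases the rate. Adding noise at the transmitter is the channel prefixing of Csisz\'ar and K\"orner \cite{CK}. Pathegama and Barg \cite{PB} study the smoothing of binary codes by noise, with applications to the binary symmetric wiretap channel. Soft-covering lemmas for exponentially many constraints appear in \cite{GCP} for independent codewords and in \cite{RNBLP} for $k$-wise independent ones.

\textit{Techniques:} We borrow several ideas. Separating linearly dependent from independent inputs goes back to Zyablov and Pinsker \cite{ZP}. Mosheiff et al.\ \cite{MRSY} use linearized polynomials to sample linear codes from $O(n)$ bits. Masking a high-entropy string with a small-bias string is due to Dodis and Smith \cite{DS}. That sparse vectors times a suitable matrix have small bias is standard in work on learning parity with noise, e.g., \cite{CRR}. Lemma~\ref{lem:list} is in the spirit of \cite{PSW}, which derives decoding from random errors from list decodability and distance.

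\section{Proof of the Converse Bounds}\label{sec:conv}

\textit{Theorem~\ref{thm:bias}:} The bound $R\le1-r$ is part of \eqref{eq:bounds}. For the other bound, take a reliable and secret family of linear codes with $\Bern(q)$ key bits. Let $k$ be the rank of $G_W$, and let $n'$ be the rank of $G_M$ and $G_W$ stacked together. Choose a set $J$ of $n'$ linearly independent columns of the stacked matrix.

The vectors $u$ supported on $J$ with $G_Wu^T=0$ form a code of dimension $n'-k$. Each nonzero $u$ in this code has $G_Mu^T\ne0$, so $Xu^T=mG_Mu^T$ is a nontrivial parity of the message. If $|u|\le t$, then $\Sem\ge1$. Hence $n'-k\le k(n,rn)$ for large $n$.

Next, choose $k$ independent rows of $G_W$ and condition on the key bits of all other rows. This shows that $H(WG_W)\ge kH_2(q)$. For a uniform message, Fano's inequality gives
\begin{align*}
Rn-o(n)&\le I(M;X)=H(X)-H(WG_W)\le n'-kH_2(q)\\
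&=(1-H_2(q))\,n'+H_2(q)\,(n'-k)\le(1-H_2(q))\,n+H_2(q)\,k(n,rn).
\end{align*}
Dividing by $n$ and taking the limit inferior gives $R\le1-H_2(q)(1-A(r))$.

\textit{Theorem~\ref{thm:main}:} The bound $R\le U(p,r)$ is part of \eqref{eq:bounds}. Suppose that $|(m+m')G_M|\le2\lfloor pn\rfloor$ for some $m\ne m'$. Then $mG_M+e=m'G_M+e'$ for some $e,e'$ of weight at most $pn$. Bob's observation has the same law under $(m,e)$ and $(m',e')$, whatever the key distribution, so the error probability is at least $1/2$. Reliability therefore gives $Rn\le k(n,2\lfloor pn\rfloor+1)$ for large $n$. By continuity, $R\le A(2p)$.

\section{A Soft-Covering Lemma for Linear Maps}\label{sec:soft}

\begin{definition}[Random linear map]
Let $V\subseteq\F_2^n$ be a subspace, let $K\ge\dim V$, and let $1\le\ell\le K$. Identify $\F_2^K$ with the field $\F_{2^K}$ and fix a linear surjection $\pi:\F_2^K\to V$. We write $G\sim\mathscr{G}(V,K,\ell)$ for the $K\times n$ matrix given by
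\[
vG=\pi\big(a_0v+a_1v^2+\dots+a_{\ell-1}v^{2^{\ell-1}}\big),
\]
where the $a_i$ are independent and uniform in $\F_{2^K}$.
\end{definition}

Sampling $G$ takes $\ell K$ bits, and $\ell$ will always be constant in $n$. We use two properties.
\begin{enumerate}
\item[(G1)] The images of at most $\ell$ linearly independent vectors are independent and uniform on $V$. This holds because their Moore matrix $(v_j^{2^i})$ has full rank.
\item[(G2)] For $u\notin V^\perp$, the vector $Gu^T$ is uniform on $\F_2^K$. Indeed, $\pi(y)u^T=\mathrm{Tr}(by)$ for some $b\ne0$, and $v\mapsto\mathrm{Tr}(ba_0v)$ is a uniform linear functional independent of $a_1,\dots,a_{\ell-1}$.
\end{enumerate}

\begin{lemma}\label{lem:moment}
Let $G\sim\mathscr{G}(V,K,\ell)$ and $F:\F_2^K\times V\to[0,b]$. Put $T=\sum_vF(v,vG)$ and $\mu=|V|^{-1}\sum_{v,y}F(v,y)$. Then $\E\,T^\ell\le(\mu+2^\ell b)^\ell$.
\end{lemma}

\begin{proof}
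Expand $T^{j+1}$, for $j<\ell$, as a sum over $v_1,\dots,v_j$ of $T\prod_{i\le j}F(v_i,v_iG)$. In each term, condition on the restriction of $G$ to the span of $v_1,\dots,v_j$. The vectors in this span contribute at most $2^\ell b$ to $T$. By (G1), the other vectors contribute at most $\mu$ in conditional expectation. Hence $\E\,T^{j+1}\le(\mu+2^\ell b)\,\E\,T^j$.
\end{proof}

For a key $W\in\F_2^K$ and an independent \emph{dither} $N\sim\Bern(\alpha)^n$, where $\alpha\in[0,1/2]$, define
\[
\Delta(G)=\max_SD\big(P_{(WG+N)_S}\,\big\|\,\Unif(\F_2^S)\big).
\]
Suppose that Alice sends $mG_M+WG+N$. Changing $m$ only translates the adversary's observation. Thus, for every $G_M$,
\begin{equation}\label{eq:sem}
\Sem\le\max_{m,S}D\big(P_{X_S|M=m}\,\big\|\,\Unif(\F_2^S)\big)=\Delta(G).
\end{equation}

\begin{lemma}[Soft covering for linear maps]\label{lem:soft}
Suppose that $V^\perp$ has no nonzero word of weight at most $t$. Let $W=W_1+W_2$, where $W_1,W_2,N$ are independent and $W_1$ is $h$-spread for some $h>r(1-H_2(\alpha))$. Fix constants $\gamma>0$ and $\ell\ge2/\gamma$. Then w.h.p.\ $G\sim\mathscr{G}(V,K,\ell)$ has the following property: if
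\begin{equation}\label{eq:smallbias}
\big|\E\,(-1)^{W_2Gu^T}\big|\le2^{-\gamma n}\qquad\text{whenever }0<|u|\le t,
\end{equation}
then $\Delta(G)$ is negligible.
\end{lemma}

\begin{proof}
We first show that $W_1$ and $N$ make every observation nearly uniform in collision entropy. We then use $W_2$ to remove the remaining deficit.

The pair $(W_1,N_S)$ is $r$-spread. Let $P'$ be its law conditioned on the values of probability at most $2^{-t}$. The discarded mass $\eta$ is negligible, so $P'\le2^{1-t}$. Let $Q$ be the law of the sum of two independent samples from $P'$. Then $Q\le2^{1-t}$ as well.

Put $Z'=(wG)_S+\nu$ with $(w,\nu)\sim P'$. By Parseval's identity and the linearity of $G$,
\begin{equation}\label{eq:coll}
\sum_{u\in\F_2^S}\big(\E\,(-1)^{Z'u^T}\big)^2=2^t\sum_z\PP(Z'=z)^2=\sum_v2^tQ\big(v,(vG)_S\big).
\end{equation}
The assumption on $V^\perp$ says that $V$ projects onto $\F_2^S$. So Lemma~\ref{lem:moment} applies to the last sum with $b=2$ and $\mu=1$. By Markov's inequality and a union bound, \eqref{eq:coll} is at most $2^{\gamma n}(1+2^{\ell+1})$ for every $S$, except with probability $2^{n-\gamma\ell n}\le2^{-n}$.

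Now assume \eqref{eq:smallbias}. Adding $(W_2G)_S$ to $Z'$ multiplies each term with $u\ne0$ in \eqref{eq:coll} by at most $2^{-2\gamma n}$. The $\chi^2$-divergence of $Z'+(W_2G)_S$ from uniform is therefore at most $2^{-\gamma n}(1+2^{\ell+1})$. Since $D\le\chi^2/\ln2$ and $D$ is convex,
\[
\Delta(G)\le2^{-\gamma n}(1+2^{\ell+1})/\ln 2+\eta t. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:iid}
Let $q\in(0,1/2]$, $K=\lceil\kappa n\rceil$ and $W\sim\Bern(q)^K$, where $\kappa H_2(q)>r(1-H_2(\alpha))$. Let $V$ be as in Lemma~\ref{lem:soft}, with $\dim V\le(\kappa-\epsilon)n$ for a constant $\epsilon>0$. For every large enough constant $\ell$, w.h.p.\ $\Delta(G)$ is negligible.
\end{corollary}

\begin{proof}
Write $q=q_1*q_2$, with $q_2>0$ so small that $\kappa H_2(q_1)>r(1-H_2(\alpha))$. Then $W$ is distributed as $W_1+W_2$ with independent $W_i\sim\Bern(q_i)^K$, and $W_1$ is spread as Lemma~\ref{lem:soft} requires.

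The vector $Gu^T$ depends only on the coset $u+V^\perp$, and there are at most $2^{K-\epsilon n}$ cosets. By (G2) and a union bound, there is a constant $\beta>0$, independent of $\ell$, such that w.h.p.\ $|Gu^T|\ge\beta n$ for all $u\notin V^\perp$. Since $\E(-1)^{W_2Gu^T}=(1-2q_2)^{|Gu^T|}$, condition \eqref{eq:smallbias} then holds with some $\gamma>0$ independent of $\ell$.
\end{proof}

\section{Proof of Theorem \ref{thm:bias}}\label{sec:one}

It remains to prove achievability. Let $R$ be below the claimed value. Choose $\kappa$ with
\[
\kappa>\max\{r/H_2(q),\,1-A(r)\}\qquad\text{and}\qquad R+\kappa H_2(q)<1 .
\]
By the continuity of $A$, there is an $\epsilon>0$ such that, for all large $n$, some subspace $V$ has $\dim V\le(\kappa-\epsilon)n$ and dual distance greater than $t$. Let $K=\lceil\kappa n\rceil$. Corollary~\ref{cor:iid} with $\alpha=0$ provides a matrix $G_W$ for which $\Delta(G_W)$ is negligible. By \eqref{eq:sem}, the code is secret for every choice of $G_M$.

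Let $\cW=\{w:|w|\le(q+\eta)K\}$, with $\eta>0$ so small that $2^{\lceil Rn\rceil-n}|\cW|$ is negligible. Bob outputs $m$ if it is the only message for which $X\in mG_M+\cW G_W$. He can err only if $W\notin\cW$, or if $dG_M=(W+w')G_W$ for some $d\ne0$ and $w'\in\cW$. These events do not depend on the message. For a uniformly random $G_M$, their total probability is at most $\PP(W\notin\cW)+2^{\lceil Rn\rceil-n}|\cW|$. Hence some $G_M$ has negligible maximum error probability. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{sec:two}

\textit{Setup:} It remains to prove achievability, so assume $p<1/4$ and $0<R<\min\{A(2p),U(p,r)\}$. Let $\alpha$ attain the maximum in \eqref{eq:bounds}, and put
\[
\rho=p*\alpha,\qquad\xi=\frac1r\Big(\rho+p-\frac{1-r}2\Big).
\]
Bob will decode at a radius close to $\rho n$. The next lemma, proved in the Appendix, shows that this radius is not too large. Part (i) will prevent the adversary from steering the bits it has read toward a false codeword. Part (ii) will let us use an arbitrary code of good distance.

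\begin{lemma}\label{lem:calc}
Under the hypotheses of Theorem~\ref{thm:main}, with $p<1/4$, we have $\alpha<1/10$ and the following.
\begin{enumerate}
\item[(i)] Either $\rho<(1-r)/2$, or $0<\xi<1/2$ and $r(1-H_2(\xi))>1-H_2(\rho)$.
\item[(ii)] If $U(p,r)>1-H_2(2p)$, then $\rho<(1-\sqrt{1-4p})/2$.
\end{enumerate}
\end{lemma}

Since $R<U(p,r)$, we can choose $R',\epsilon,\sigma>0$ with $\rho+\sigma<1/2$ and
\begin{equation}\label{eq:rates}
R'-\epsilon>r(1-H_2(\alpha)),\qquad R+R'+\epsilon<1-H_2(\rho+\sigma).
\end{equation}
By Lemma~\ref{lem:calc}(i), for all small enough $\sigma$ we also have
\begin{equation}\label{eq:alt}
\rho+\sigma\le\tfrac{1-r}2,\qquad\text{or}\qquad\xi+\tfrac{2\sigma}r<\tfrac12\ \text{ and }\ r\big(1-H_2(\xi+\tfrac{2\sigma}r)\big)>1-H_2(\rho).
\end{equation}

\textit{Encoding:} Alice sends $mG_M+WG+N$, where $N\sim\Bern(\alpha)^n$ and $G\sim\mathscr{G}(\F_2^n,K,\ell)$. This is a linear code with key $(W,N)$.

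\textit{Decoding:} Put $\rho_1=\rho+\sigma/2$. Bob uses a set $\cW\subseteq\F_2^K$ of likely keys. On receiving $y$, he outputs $m$ if it is the only message for which $|y+mG_M+w'G|\le\rho_1n$ for some $w'\in\cW$.

\subsection{Code Distribution}

\textit{The Message Code:} We choose $G_M$ of full rank so that its row space $\cC$ has the following property, for some constant $L$ and after decreasing $\sigma$ if necessary.
\begin{enumerate}
\item[(M)] $\cC$ has distance at least $(2p+2\sigma)n$, and every ball of radius $(\rho+\sigma)n$ contains at most $L$ of its words.
\end{enumerate}

Suppose first that $R<1-H_2(2p)$. Take $\sigma$ so small that $2p+2\sigma<1/2$ and $R+H_2(2p+2\sigma)<1$. Let $G_M$ be the first $\lceil Rn\rceil$ rows of a sample from $\mathscr{G}(\F_2^n,n,\ell_0)$. A union bound gives the rank and the distance w.h.p. Any $2^{\ell_0}$ distinct messages include $\ell_0$ linearly independent ones. By (G1), the probability that some ball contains the images of $2^{\ell_0}$ messages is at most
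\[
2^n\big(2^{\lceil Rn\rceil}\,2^{-(1-H_2(\rho+\sigma))n}\big)^{\ell_0}.
\]
By \eqref{eq:rates}, this is negligible for a large constant $\ell_0$.

Suppose next that $R\ge1-H_2(2p)$. As $R<A(2p)$ and $A$ is continuous, a code with the required distance exists for small $\sigma$. The Johnson bound \cite{Gur} states that a binary code of relative distance at least $\delta<1/2$ has a bounded number of words in every ball of a fixed relative radius below $(1-\sqrt{1-2\delta})/2$. Since $U(p,r)>R\ge1-H_2(2p)$, Lemma~\ref{lem:calc}(ii) gives (M).

From now on $G_M$, $\sigma$ and $L$ are fixed.

\textit{The Key:} We choose $W$ and $\cW$ with two properties, where $c_0>0$ does not depend on $\ell$.
\begin{enumerate}
\item[(K1)] $W$ is $(R'-\epsilon)$-spread, $W\in\cW$ w.h.p., and $|\cW|\le2^{(R'+\epsilon)n}$.
\item[(K2)] W.h.p.\ over $G$, every $v\in\F_2^K$ satisfies
\begin{equation}\label{eq:shift}
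\PP(W+v\in\cW)\le2^{-c_0n}\qquad\text{or}\qquad\min_{c\in\cC\setminus\{0\}}|vG+c|\ge(2p+2\sigma)n.
\end{equation}
\end{enumerate}
The vector $v=0$ satisfies \eqref{eq:shift} by (M).

\textit{Case 1: $R<1-H_2(2p)$.} Choose $q\in(0,1/2)$ so that $\kappa=R'/H_2(q)\ge2$ and $(1-2q)^j=1-2\alpha$ for an integer $j\ge0$. Let $K=\lceil\kappa n\rceil$ and $W\sim\Bern(q)^K$. Each bit of $N$ can be formed as a sum of $j$ further $\Bern(q)$ bits. The whole key then consists of $K+jn$ independent $\Bern(q)$ bits, and $G_W$ is $G$ stacked on $j$ identity matrices.

For each $v\ne0$, the second alternative in \eqref{eq:shift} fails with probability at most $2^{1+(R+H_2(2p+2\sigma)-1)n}$. So, for a small constant $\beta>0$, w.h.p.\ it holds for all $v$ with $|v|<\beta n$. Let $\cW=\{w:|w|\le(q+\eta)K\}$, with $\eta>0$ so small that (K1) holds and $2\eta\kappa<(1-2q)\beta$. If $|v|\ge\beta n$, then $\E|W+v|\ge qK+(1-2q)\beta n$, and Hoeffding's inequality gives the first alternative.

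\textit{Case 2: $R\ge1-H_2(2p)$.} Let $k_1=\lceil R'n\rceil$ and $k_2=\lfloor\epsilon n/2\rfloor$, and choose a constant $j\ge2$ with $jk_2\ge2n$. Draw $s_i\in\F_{2^{k_i}}$ uniformly and independently, and put
\[
W=\big(s_1,s_1^3;\ s_2,s_2^3,\dots,s_2^{2j-1}\big)\in\F_2^K,\qquad K=2k_1+jk_2 .
\]
Let $\cW$ be the support of $W$. Then (K1) holds. Suppose that $v\ne0$ and $W+v\in\cW$. Then $v$ shifts some $s_i$ by a nonzero element $d$, and it prescribes the value of $(s_i+d)^3+s_i^3$. This quadratic equation has at most two solutions $s_i$. Hence $\PP(W+v\in\cW)\le2^{1-\min\{k_1,k_2\}}$, which gives (K2).

\subsection{Secrecy Analysis}

We claim that for every large enough constant $\ell$, w.h.p.\ $\Delta(G)$ is negligible. In Case 1, this is Corollary~\ref{cor:iid} with $V=\F_2^n$.

In Case 2, let $W_1$ and $W_2$ be the two blocks of $W$, each padded with zeros. Then $W_1$ is $R'$-spread. By (G2), except with probability $2^{-n}$, the second block of $Gu^T$ is nonzero for every $u\ne0$. In that event $W_2Gu^T=\mathrm{Tr}(f(s_2))$ for a polynomial $f$ of odd degree less than $2j$. The Weil--Carlitz--Uchiyama bound \cite{MS} states that such a polynomial satisfies $|\E(-1)^{\mathrm{Tr}(f(s_2))}|\le(\deg f-1)2^{-k_2/2}$. This gives \eqref{eq:smallbias} with $\gamma=\epsilon/5$, and Lemma~\ref{lem:soft} proves the claim.

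\subsection{Reliability Analysis}

We first turn the list bound in (M) into a probability bound.

\begin{lemma}\label{lem:list}
Let $Y\in\F_2^n$ have independent coordinates. Suppose that $\cC'\subseteq\cC$ and that $\E|Y+c|\ge(\rho+\sigma)n$ for every $c\in\cC'$. Then, for large $n$,
\[
\sum_{c\in\cC'}\PP(|Y+c|\le\rho_1n)\le2L\exp(-\sigma^2n/8).
\]
\end{lemma}

\begin{proof}
Fix $c\in\cC'$ and put $B=|Y+c|$, a sum of independent bits. We claim that
\[
\PP(B\le\rho_1n)\le2\exp(-\sigma^2n/8)\,\PP(B\le(\rho+\sigma)n).
\]
We may assume that the left side is positive. Then there is a $\tau\in(0,1)$ such that reweighting the law by $\tau^B$ moves the mean of $B$ to $(\rho+3\sigma/4)n$. The reweighting keeps the bits independent. Since $\tau^B$ decreases with $B$, it can only increase the ratio $\PP(B\le\rho_1n)/\PP(B\le(\rho+\sigma)n)$. Under the new law, Hoeffding's inequality bounds the numerator by $\exp(-\sigma^2n/8)$ and the denominator from below by $1/2$. This proves the claim.

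Finally, (M) gives $\sum_c\PP(|Y+c|\le(\rho+\sigma)n)\le L$.
\end{proof}

\textit{Good Views:} For a fixed message, the adversary's observation is equivalent to $Z=(WG+N)_S$. Call a view $(S,z)$ \emph{good} if every $w'\in\cW$ satisfies
\begin{equation}\label{eq:good}
|z+(e+c+w'G)_S|+\frac{n-t}2\ge(\rho+\sigma)n\qquad\text{for all }c\in\cC\text{ and }|e|\le pn .
\end{equation}
Under the first alternative in \eqref{eq:alt}, every view is good. Under the second, a bad $z$ is within distance $(r\xi+\sigma)n\le(\xi+2\sigma/r)t$ of some word $(c+w'G)_S$. By \eqref{eq:rates}, there are at most $2^{(1-H_2(\rho))n}$ such words. So, for every $G$ and $S$, the fraction of bad $z$ is at most
\begin{equation}\label{eq:bad}
2^{(1-H_2(\rho))n}\;2^{-(1-H_2(\xi+2\sigma/r))t},
\end{equation}
which is negligible.

\textit{The Error Weight of a View:} By (K1) and \eqref{eq:rates}, the pair $(W,N_S)$ is $(r+c_1)$-spread for some $c_1>0$. Let $P_0(w,\nu)=\PP(W=w,N=\nu)$ if $\PP(W=w,N_S=\nu_S)\le2^{-t-c_1n}$, and let $P_0(w,\nu)=0$ otherwise. The mass missing from $P_0$ is negligible.

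Fix $S$, $z$ and an error $e$ with $|e|\le pn$. Define
\begin{align*}
\lambda(w,\nu)&=2^tP_0(w,\nu)\,\one\{(wG+\nu)_S=z\},\\
B_0(w,\nu)&=\one\{w\notin\cW\text{ or }|\nu+e|>\rho_1n\},\\
B_1(w,w',\nu)&=\one\{w'\in\cW\text{ and }|(w+w')G+\nu+e+c|\le\rho_1n\text{ for some }c\in\cC\setminus\{0\}\}.
\end{align*}
With key $(w,\nu)$ and error $e$, Bob decodes every message correctly unless $B_0(w,\nu)=1$ or $B_1(w,w',\nu)=1$ for some $w'$. We therefore study
\[
T(S,z,e)=\sum_{w,\nu}\lambda(w,\nu)\min\Big\{1,\;B_0(w,\nu)+\sum_{w'}B_1(w,w',\nu)\Big\}.
\]

\begin{lemma}\label{lem:rel}
There is a $c_2>0$ such that, for every large enough even constant $\ell$, w.h.p.\ $T(S,z,e)\le2^{-c_2n}$ for all good views $(S,z)$ and all $|e|\le pn$.
\end{lemma}

\begin{proof}
Fix $(S,z,e)$. For a subspace $\Lambda\subseteq\F_2^K$, let $\cE_\Lambda$ be the event that \eqref{eq:shift} holds for all $v\in\Lambda$ and \eqref{eq:good} holds for all $w'\in\Lambda\cap\cW$. This event is determined by the restriction $G|_\Lambda$. Let $\cE=\cE_{\F_2^K}$, so that $\cE\subseteq\cE_\Lambda$. For every $\Lambda$,
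\begin{equation}\label{eq:split}
T\one_{\cE}\le\one_{\cE_\Lambda}\Big(\sum_{w\in\Lambda,\,\nu}\lambda+\sum_{w\notin\Lambda,\,\nu}\lambda B_0+\sum_{w\notin\Lambda,\,w',\,\nu}\lambda B_1\Big).
\end{equation}

\emph{Step 1: the conditional mean.} Let $\dim\Lambda\le\ell-2$, and condition on a value of $G|_\Lambda$ for which $\cE_\Lambda$ holds. By the definition of $P_0$, the first sum in \eqref{eq:split} is at most $|\Lambda|2^{-c_1n}$.

For $w\notin\Lambda$, the vector $wG$ is still uniform, so $\lambda(w,\nu)$ has mean $P_0(w,\nu)$. The second sum therefore has mean at most $\PP(W\notin\cW)+\PP(|N+e|>\rho_1n)$. This is negligible because $\E|N+e|\le\rho n$.

We divide the third sum according to the position of $w'$.
\begin{itemize}
\item \emph{$w'=w+v$ with $v\in\Lambda$.} Here $(w+w')G=vG$ is fixed. For each $v$, the mean contribution is at most
\[
\PP(W+v\in\cW)\cdot\PP\big(|N+e+vG+c|\le\rho_1n\text{ for some }c\in\cC\setminus\{0\}\big).
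\]
By \eqref{eq:shift}, either the first factor is negligible, or $|e+vG+c|\ge(p+2\sigma)n$ for all $c\in\cC\setminus\{0\}$. In the latter case,
\[
\E|N+e+vG+c|\ge(\rho+2\sigma(1-2\alpha))n\ge(\rho+\sigma)n,
\]
and the second factor is negligible by Lemma~\ref{lem:list}.

\item \emph{$w'\in\Lambda\cap\cW$.} Here $w'G$ is fixed. Let $X'$ be uniform on $\{x\in\F_2^n:x_S=z\}$. Given $(wG+\nu)_S=z$, the vector $wG+\nu$ is distributed as $X'$. For each $w'$, the mean contribution is therefore at most
\[
\sum_{c\in\cC}\PP(|X'+e+w'G+c|\le\rho_1n).
\]
The left side of \eqref{eq:good} equals $\E|X'+e+w'G+c|$. So this sum is negligible by Lemma~\ref{lem:list}.

\item \emph{$w$ and $w'$ are linearly independent modulo $\Lambda$.} By (G1), $w'G$ is uniform and independent of $wG$. The total mean contribution is at most $|\cC||\cW|2^{-(1-H_2(\rho_1))n}$, which is negligible by \eqref{eq:rates}.
\end{itemize}
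None of the exponents above depends on $\ell$, $\Lambda$ or $(S,z,e)$. Hence there is a $c_2>0$, independent of these, such that for large $n$ the right side of \eqref{eq:split} has conditional mean at most $\theta=2^{\ell}2^{-2c_2n}$. When $\cE_\Lambda$ fails, this mean is zero.

\emph{Step 2: higher moments.} Group the terms on the right of \eqref{eq:split} by the pair $\omega=(w,w')$, taking $w'=w$ in the first two sums. This writes the right side as $\sum_\omega f_{\Lambda,\omega}$. Each $f_{\Lambda,\omega}$ is nonnegative and is determined by the restriction of $G$ to $\Lambda+\mathrm{span}(\omega)$.

Let $j=\ell/2$. Since \eqref{eq:split} holds for every $\Lambda$, we may apply it $j$ times with growing subspaces:
\[
(T\one_{\cE})^j\le\sum_{\omega_1,\dots,\omega_j}\ \prod_{i=1}^jf_{\Lambda_{i-1},\omega_i},\qquad\Lambda_0=\{0\},\quad\Lambda_i=\Lambda_{i-1}+\mathrm{span}(\omega_i).
\]
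The first $i-1$ factors are determined by $G|_{\Lambda_{i-1}}$, and $\dim\Lambda_{i-1}\le\ell-2$. Applying Step 1 to the sums over $\omega_j,\dots,\omega_1$ in turn gives $\E(T\one_{\cE})^j\le\theta^j$. By Markov's inequality,
\[
\PP\big(T\one_{\cE}>2^{-c_2n}\big)\le\big(2^{\ell}2^{-c_2n}\big)^{\ell/2}.
\]
For $\ell\ge8/c_2$, this remains negligible after a union bound over the at most $8^n$ triples $(S,z,e)$. By (K2), w.h.p.\ $\cE$ holds for every good view. The lemma follows.
\end{proof}

\subsection{Combining Secrecy and Reliability Analysis}

Take $\ell$ to be a large even constant. W.h.p., $\Delta(G)$ is negligible and the conclusion of Lemma~\ref{lem:rel} holds. Fix such a $G$. By \eqref{eq:sem}, the leakage is negligible.

For reliability, fix a message. By averaging, it suffices to consider an adversary with a fixed $S$ and a fixed rule $z\mapsto e(z)$. Its probability of causing an error is at most
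\[
\Big(1-\sum_{w,\nu}P_0(w,\nu)\Big)+\PP\big((S,Z)\text{ is not good}\big)+\sum_{z:\,(S,z)\text{ good}}2^{-t}\,T(S,z,e(z)).
\]
The first term is negligible. So is the second, by \eqref{eq:bad}, because Pinsker's inequality places $Z$ within negligible total variation distance of uniform. The third is at most $2^{-c_2n}$. This proves part (a).

In Case 1, the key consists of $O(n)$ independent $\Bern(q)$ bits, and $G_M$ and $G$ were sampled from $\ell_0n+\ell K=O(n)$ bits. This proves part (b). \hfill$\square$

\section{Conclusion}

On the noiseless wiretap channel of type II, the loss suffered by linear encoders is caused by the uniformity of the key, and a constant bias removes it. With bit flips, $r\le1-H_2(p)$ and a free key distribution, the only loss that remains is the minimum-distance requirement on the message code.

Three questions are left open. We do not know $C_{\mathrm{lin}}(p,r)$ in general for $r>1-H_2(p)$, where our proof of Lemma~\ref{lem:calc} does not apply. If $A(2p)$ exceeds the GV rate, we do not know whether independent key bits attain all of $C_{\mathrm{lin}}(p,r)$. Finally, it would be useful to reach these rates with efficient decoding.

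\appendices
\section{Proof of Lemma \ref{lem:calc}}

If $p=0$, then $\alpha=\rho=0$ and $U(0,r)<1$, so there is nothing to prove. Let $0<p<1/4$, and put $a=1-2p$. We use the series
\[
g(y)\triangleq1-H_2\Big(\frac{1-y}2\Big)=\sum_{j\ge1}b_jy^{2j},\qquad b_j=\frac1{2j(2j-1)\ln2},\qquad\sum_jb_j=1,
\]
for which $g'(y)=\artanh(y)/\ln2$. With $y=1-2\alpha$, the function maximized in \eqref{eq:bounds} is $\phi(y)=g(ay)-rg(y)$. For $0<y<1$ we have $\phi'(y)=g'(y)(\psi(y)-r)$, where
\[
\psi(y)=\frac{a\artanh(ay)}{\artanh y}=\sum_{j\ge1}\pi_ja^{2j},\qquad\pi_j=\frac{y^{2j-1}}{(2j-1)\artanh y},\qquad\sum_j\pi_j=1 .
\]

\textit{Location of the Maximum:} Let $0<y\le4/5$. Then $\pi_1\ge0.8/\ln3>b_1$, because $2^8>3^5$. The ratio $\pi_j/b_j$ is proportional to $jy^{2j}$, so it is unimodal in $j$ and tends to zero. Hence there is a $j_0$ with $\pi_j>b_j$ for $j\le j_0$ and $\pi_j\le b_j$ for $j>j_0$. It follows that
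\[
\psi(y)-g(a)=\sum_j(\pi_j-b_j)(a^{2j}-a^{2j_0+1})>0 .
\]
Since $r\le g(a)$, we get $\phi'>0$ on $(0,4/5]$. Also $\phi'(y)\to-\infty$ as $y\to1$. From now on let $y$ be a maximizer. Then $4/5<y<1$ and $\psi(y)=r$. In particular, $\alpha<1/10$. Put $\zeta=ay=1-2\rho$.

\textit{Part (i):} The first alternative is equivalent to $\zeta>r$, so assume $\zeta\le r$. We use the numerical bound $H_2(1/20)>0.28$.

If $p\ge1/20$, then $g(a)/a\le g(0.9)/0.9<0.8$. This gives $r\le g(a)<0.8a<\zeta$, contrary to our assumption. So $p<1/20$. By concavity, $1-r\ge H_2(p)>5.6p$, and moreover $\zeta>0.72$. Therefore
\begin{equation}\label{eq:4p}
(1-r)\zeta>4p .
\end{equation}
Now $1-2\xi=(\zeta-2p)/r$ lies in $(0,1)$, so $0<\xi<1/2$. The series for $g$ shows that $g$ is convex and that $g(\zeta)\le\zeta g'(\zeta)/2$. Using the tangent at $\zeta$ and then \eqref{eq:4p},
\[
r\,g\Big(\frac{\zeta-2p}r\Big)\ge rg(\zeta)+g'(\zeta)\big((1-r)\zeta-2p\big)\ge g(\zeta)+g'(\zeta)\Big(\frac{(1-r)\zeta}2-2p\Big)>g(\zeta).
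\]
This is the inequality $r(1-H_2(\xi))>1-H_2(\rho)$.

\textit{Part (ii):} We prove the contrapositive. Put $s=1-4p$ and suppose that $\zeta^2\le s$. Then $a=(1+s)/2\ge(1+\zeta^2)/2$, so $y\le2\zeta/(1+\zeta^2)$. Equivalently, $\artanh y\le2\artanh\zeta$. Hence $r=\psi(y)\ge a/2$.

The series gives $g(y)\ge g(\zeta)/a^2$. As $b_1>1/2$, it also gives $g(\zeta)\le b_1s+(1-b_1)s^2\le b_1s(1+s)$. Therefore
\[
U(p,r)=g(\zeta)-rg(y)\le g(\zeta)\Big(1-\frac1{2a}\Big)=g(\zeta)\,\frac s{1+s}\le b_1s^2\le g(s)=1-H_2(2p).
\]
This completes the proof. \hfill$\square$

\end{document}
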